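\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\avdegree}{\overline{\delta}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\uandv}{{u \cap v}}
\newcommand{\unov}{{u \setminus v}}
\newcommand{\vnou}{{v \setminus u}}

\title{The Flip Schelling Process on Random Geometric Graphs:\\ A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Flip Schelling Process is a model of residential segregation. Every vertex of a graph receives one of two types at random, and then all vertices adopt the majority type of their neighbors, once and simultaneously. Bl\"asius, Friedrich, Krejca, and Molitor studied it on random geometric graphs on the two-dimensional unit torus. For expected average degree $2 \le \avdegree = o(\sqrt{n})$, they gave an explicit lower bound on the expected fraction of monochrome edges, which stays above $1/2$ by a constant as the number $n$ of vertices grows.

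We give a short, self-contained proof of their theorem. It rests on one observation: among three disjoint regions of equal area, each has the largest margin between the two types with probability at least $1/3$. This replaces the random walk estimates, Stirling's formula, the coupling with independent binomial variables, and the correlation inequality of the original proof. The resulting constant is slightly better, and the assumption $\avdegree = o(\sqrt{n})$ is relaxed to a connection radius of at most $1/2$.
\end{abstract}

\noindent\textbf{Keywords:} Schelling segregation, majority dynamics, random geometric graphs, exchangeability

\section{Introduction}

Mild preferences about one's neighbors can divide a city into homogeneous districts. Schelling~\cite{Schelling71} illustrated this with agents of two types who move when too few of their neighbors resemble them. Rigorous results on variants of his model came much later, e.g., by Brandt et al.~\cite{BIKK12} for the ring and by Omidvar and Franceschetti~\cite{OF18} for the grid.

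If the agents stay in place and adopt the type that prevails around them, one obtains \emph{majority dynamics}. On dense Erd\H{o}s--R\'enyi graphs, the main question has been whether repeated updates lead to consensus~\cite{FKM20,TV23}. In geometric settings, B\l{}aszczyszyn, Yogeshwaran, and Yukich~\cite{BYY26} prove central limit theorems, and Bierwirth and Lengler~\cite{BL26} study the boundary between the two types in a mean-field model.

The \emph{Flip Schelling Process} (FSP) of Bl\"asius, Friedrich, Krejca, and Molitor~\cite{BFKM,BFKMconf} is a single simultaneous majority update from uniformly random types, with random tie-breaking. Segregation is measured by the fraction of \emph{monochrome} edges, whose endpoints have equal types. For expected average degree $\avdegree = o(\sqrt n)$, they show that the expectation of this fraction is at most $\frac12 + o(1)$ on Erd\H{o}s--R\'enyi graphs. Their main theorem~\cite[Theorem~6]{BFKM} states that, on toroidal random geometric graphs with $\avdegree = o(\sqrt n)$, it is at least
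\begin{equation}\label{eq:original}
  \frac12 + \frac{9}{800}
  \left(\frac12 - \frac{1}{\sqrt{2\pi\lfloor \avdegree/2\rfloor}}\right)^{2}
  \left(1 - \e^{-\avdegree/2}\left(1 + \frac{\avdegree}{2}\right)\right)
  (1 - o(1)).
\end{equation}
Here $\avdegree \ge 2$, as the expression is undefined otherwise.

Their proof, the only one we know of, starts from the fact that an edge becomes monochrome if the common neighborhood of its endpoints is more \emph{decisive} than both exclusive neighborhoods, i.e., has a larger margin between the two types. Most of the work goes into showing that this has constant probability. They first compare the sizes of the three neighborhoods, using a coupling with independent binomial variables, the mode of the binomial distribution, and Stirling's formula. They then compare the margins for given sizes by analyzing random walks of different lengths. In both stages, a correlation inequality combines the pairwise comparisons.

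We prove~\eqref{eq:original} without comparing neighborhood sizes, cf.\ Theorem~\ref{thm:main}. For a short edge, we cut out of the common region a piece that has the same area as each of the two exclusive regions. By symmetry, this piece has the largest margin of the three with probability at least~$\frac13$. It does not matter that the three margins are dependent or may be tied. Two vertices in the rest of the common region then suffice to turn this into a strict lead, cf.\ Section~\ref{sec:symmetry}. As no approximation by independent variables is made, the proof works for every connection radius up to $\frac12$.

From~\cite{BFKM} we keep the reduction to decisiveness, the idea of restricting attention to short edges, and the elementary binomial tail behind the exponential factor in~\eqref{eq:original}. Exchangeability, Cavalieri's principle, and the variance bound that we use are standard tools. Our contribution is the equal-area decomposition in Lemma~\ref{lem:symmetry}. All lemmas are proved below, including the passage from a single edge to the expected fraction of edges, which is left implicit in~\cite{BFKM}.

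\section{Model and Preliminaries}

Throughout, let $n \ge 3$ and $0 < r \le \frac12$. The \emph{random geometric graph} $G = (V,E) \sim \mathcal G(n,r)$ has $n$ vertices with independent uniform positions on the torus $\mathbf R^2/\mathbf Z^2$. Two vertices $u \neq v$ are adjacent if their Euclidean distance $\dist(u,v)$ on the torus is at most $r$. Since $r \le \frac12$, every disk of radius $r$ has area $\pi r^2$, and the \emph{expected average degree} is $\avdegree = (n-1)\pi r^2$. The assumption $\avdegree = o(\sqrt n)$ of~\cite{BFKM} forces $r \to 0$, so our setting contains theirs.

Each vertex $v$ has an initial type $x_v \in \{-1,+1\}$. These types are uniform and independent of each other and of the positions. Write $N_v$ for the set of neighbors of $v$, which excludes $v$ itself. In the FSP, the new type of $v$ is the sign of $\sum_{w \in N_v} x_w$. If this sum is $0$, then $v$ flips with probability~$\frac12$; equivalently, its new type is an independent fair coin. An edge is \emph{monochrome} if its endpoints have the same new type. We denote the fraction of monochrome edges by $F$ and set $F = 0$ if there are no edges.

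For an edge $\{u,v\}$, let $S_\uandv$, $S_\unov$, and $S_\vnou$ be the sums of the initial types over the \emph{common neighborhood} $N_u \cap N_v$ and the \emph{exclusive neighborhoods} $N_u \setminus N_v$ and $N_v \setminus N_u$, respectively. Note that $v \in N_u \setminus N_v$ and $u \in N_v \setminus N_u$. Finally, we abbreviate
\[
  \theta = \frac{n-3}{n-1}
  \qquad\text{and}\qquad
  h(\lambda) = 1 - \e^{-\lambda}(1+\lambda) = \int_0^\lambda s\,\e^{-s}\,\mathrm ds .
\]

\subsection{Two Technical Lemmas}

The first lemma, a variant of~\cite[Lemma~14]{BFKM}, brings our bound into the form of~\eqref{eq:original}. The second accounts for the number of edges being random.

\begin{lemma}\label{lem:two}
Let $\lambda \ge 0$ and $X \sim \Bin(n-2,p)$ with $p \ge \lambda/(n-1)$. Then $\Pr[X \ge 2] \ge \theta^2 h(\lambda)$.
\end{lemma}

\begin{proof}
By monotonicity, we may take $p = \lambda/(n-1)$, so that $(n-3)p = \theta\lambda$. Then
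\[
  \Pr[X \ge 2] = 1 - (1-p)^{n-3}\bigl(1 + (n-3)p\bigr)
  \ge h(\theta\lambda)
  = \theta^2 \int_0^\lambda s\,\e^{-\theta s}\,\mathrm ds
  \ge \theta^2 h(\lambda),
\]
using $1-p \le \e^{-p}$ and $\theta \le 1$.
\end{proof}

\begin{lemma}\label{lem:fraction}
Let $G \sim \mathcal G(n,r)$, fix two vertices $u \ne v$, and let $\rho$ be the probability that $\{u,v\}$ is monochrome given that it is an edge. Then $\E[F] \ge \rho - \sqrt{2/(n\avdegree)}$.
\end{lemma}

\begin{proof}
Let $m = |E|$ and $\overline m = \E[m] = n\avdegree/2$. The edge indicators are pairwise independent. This is clear for disjoint pairs of vertices. Two pairs that share a vertex are edges independently with probability $\pi r^2$ each, wherever the shared vertex lies. Hence $\Var[m] \le \overline m$. As $Fm$ counts the monochrome edges, linearity of expectation gives $\E[Fm] = \rho\,\overline m$. With $0 \le F \le 1$, we get
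\[
  \rho - \E[F] = \frac{\E[F\cdot(m - \overline m)]}{\overline m}
  \le \frac{\E[|m - \overline m|]}{\overline m}
  \le \frac{\sqrt{\Var[m]}}{\overline m}
  \le \frac{1}{\sqrt{\overline m}} . \qedhere
\]
\end{proof}

\section{Monochrome Edges in Random Geometric Graphs}

Our result is the following explicit form of the theorem of Bl\"asius et al.

\begin{theorem}\label{thm:main}
Let $G \sim \mathcal G(n,r)$ with $n \ge 3$ and $0 < r \le \frac12$, and let $\avdegree$ be its expected average degree. The fraction $F$ of monochrome edges after the FSP satisfies
\begin{equation}\label{eq:main}
  \E[F] \ge \frac12 + \frac{3}{1024}
  \left(\frac{n-3}{n-1}\right)^{2}
  \left(1 - \e^{-\avdegree/2}\left(1 + \frac{\avdegree}{2}\right)\right)
  - \sqrt{\frac{2}{n\avdegree}} .
\end{equation}
In particular, if $\avdegree \ge 2$, then $\E[F]$ is at least~\eqref{eq:original}, with an $o(1)$ term that is $O(n^{-1/2})$ uniformly in $\avdegree$.
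\end{theorem}

The proof has three steps.
\begin{enumerate*}[label=\textbf{\arabic*.}]
\item Every edge is monochrome with probability at least $\frac12$, and a decisive common neighborhood raises this probability.
\item If the common region is large, symmetry gives the common neighborhood a good chance to be decisive.
\item Short edges have large common regions.
\end{enumerate*}

\subsection{Decisive Common Neighborhoods Create Agreement}

For an edge $\{u,v\}$, let $D$ be the event that
\[
  |S_\uandv| > \max\bigl\{|S_\unov|, |S_\vnou|\bigr\}.
\]
The next statement is~\cite[Theorem~7]{BFKM}. We prove it by conditional independence, which avoids a separate treatment of ties.

\begin{lemma}\label{lem:decisive}
In any fixed graph, an edge $\{u,v\}$ is monochrome after the FSP with probability at least $\frac12 + \frac12\Pr[D]$.
\end{lemma}

\begin{proof}
The three sums range over disjoint sets, so they are independent, and each is symmetric around $0$. Condition on $S_\uandv$, $|S_\unov|$, and $|S_\vnou|$, which determines whether $D$ holds. By the symmetry between the two types, assume $S_\uandv \ge 0$.

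Under this conditioning, $S_\unov$ and $S_\vnou$ are still independent and symmetric. The vertices $u$ and $v$ follow the signs of $S_\uandv + S_\unov$ and $S_\uandv + S_\vnou$, with fair coins for ties. Thus they choose $+1$ independently, with some probabilities $\alpha, \beta \ge \frac12$, and they agree with probability
\[
  \alpha\beta + (1-\alpha)(1-\beta) = \tfrac12 + \tfrac12(2\alpha - 1)(2\beta - 1) \ge \tfrac12 .
\]
If $D$ holds, then $\alpha = \beta = 1$ and they agree with certainty. Averaging gives the claim.
\end{proof}

\subsection{Regions of Equal Area Are Equally Decisive}
\label{sec:symmetry}

Fix the positions of two adjacent vertices $u$ and $v$ of $G \sim \mathcal G(n,r)$, and consider the disks of radius $r$ around them. Their intersection is the \emph{common region}. The remainders of the two disks are the \emph{exclusive regions} of $u$ and $v$. Both exclusive regions have the same area $q$, and the common region has area $\pi r^2 - q$.

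\begin{lemma}\label{lem:symmetry}
Suppose that $q \le \pi r^2/2$, and let $X \sim \Bin(n-2,\, \pi r^2 - 2q)$. Then, given the positions of $u$ and $v$, we have $\Pr[D] \ge \frac{1}{24}\Pr[X \ge 2]$.
\end{lemma}

\begin{proof}
Let $R_1$ and $R_2$ be the exclusive regions of $u$ and $v$. Cut the common region into a piece $R_3$ of area $q$ and a rest $R_0$ of area $\pi r^2 - 2q$. Let $S_i$ be the sum of the initial types of the vertices in $R_i$ other than $u$ and $v$. Then
\[
  S_\uandv = S_3 + S_0, \qquad S_\unov = S_1 + x_v, \qquad S_\vnou = S_2 + x_u .
\]
Let $W$ be the set of vertices in $R_0$ other than $u$ and $v$. Its size is distributed like $X$. So it suffices to condition on $W$, assume $|W| \ge 2$, and show that $D$ has probability at least $\frac13 \cdot \frac18$.

The vertices not in $W \cup \{u,v\}$ are placed independently and uniformly outside $R_0$. Since $R_1$, $R_2$, and $R_3$ are disjoint and have equal area, permuting $(S_1,S_2,S_3)$ does not change its distribution. At least one of the three sums has maximum absolute value, so with probability at least $\frac13$,
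\begin{equation}\label{eq:largest}
  |S_3| \ge \max\{|S_1|, |S_2|\}.
\end{equation}

Now also condition on $(S_1,S_2,S_3)$, which reveals nothing about the types in $W$. Assume that~\eqref{eq:largest} holds and that $S_3 \ge 0$; the case $S_3 < 0$ is symmetric. Two fixed vertices of $W$ both have type $+1$ with probability $\frac14$. Independently, the types of the remaining vertices of $W$ have a nonnegative sum with probability at least $\frac12$. Hence $S_0 \ge 2$ with probability at least $\frac18$. In that case,
\[
  S_\uandv \ge S_3 + 2 > \max\{|S_1|, |S_2|\} + 1 \ge \max\bigl\{|S_\unov|, |S_\vnou|\bigr\},
\]
so $D$ holds.
\end{proof}

\subsection{Short Edges Have Small Exclusive Regions}

A crude bound on the area $q$ is enough for our purpose.

\begin{lemma}\label{lem:area}
The exclusive regions of an edge $\{u,v\}$ have area $q \le 2r\cdot\dist(u,v)$.
\end{lemma}

\begin{proof}
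Lift $u$ and $v$ to points of the plane at distance $t = \dist(u,v)$. A line parallel to the edge that meets one of the two planar disks meets both, in segments that differ by a shift of length~$t$. It therefore meets the planar exclusive region of $u$ in length at most $t$. These lines fill a strip of width $2r$, so that region has area at most $2rt$. Its projection to the torus covers the exclusive region of $u$ there, and projecting does not increase area.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{An edge is short with constant probability.}
Condition on $\{u,v\}$ being an edge. Then $v$ is uniform in the disk of radius $r$ around $u$, so $\dist(u,v) \le \frac38 r$ holds with probability $\frac{9}{64}$. In this case, Lemma~\ref{lem:area} gives $q \le \frac34 r^2 \le \pi r^2/4$, and thus
\[
  \pi r^2 - 2q \ge \frac{\pi r^2}{2} = \frac{\avdegree/2}{n-1}.
\]

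\paragraph{Short edges gain, and no edge loses.}
For all such positions of $u$ and $v$, Lemmas~\ref{lem:symmetry} and~\ref{lem:two} show that $D$ has probability at least $\frac1{24}\theta^2 h(\avdegree/2)$. We average Lemma~\ref{lem:decisive} over $G$, conditioned only on $\{u,v\}$ being an edge. The probability $\rho$ that this edge is monochrome thus satisfies
\[
  \rho \ge \frac12 + \frac12 \cdot \frac{9}{64} \cdot \frac{1}{24} \cdot \theta^2 h(\avdegree/2)
  = \frac12 + \frac{3}{1024}\,\theta^2 h(\avdegree/2).
\]
Together with Lemma~\ref{lem:fraction}, this proves~\eqref{eq:main}.

\paragraph{The original bound follows.}
Let $\avdegree \ge 2$. Then $h(\avdegree/2) \ge h(1) > 0$ and $\sqrt{2/(n\avdegree)} \le n^{-1/2}$. As $\theta^2 = 1 - O(1/n)$, inequality~\eqref{eq:main} yields
\[
  \E[F] \ge \frac12 + \frac{3}{1024}\, h(\avdegree/2)\,\bigl(1 - O(n^{-1/2})\bigr)
\]
with an absolute implied constant. This implies the bound~\eqref{eq:original}, because
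\[
  \frac{3}{1024} = \frac{9}{3072} > \frac{9}{800}\cdot\frac14
  \ge \frac{9}{800}\left(\frac12 - \frac{1}{\sqrt{2\pi\lfloor\avdegree/2\rfloor}}\right)^{2}.
\]
The proof of Theorem~\ref{thm:main} is complete. \qed

\end{document}
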